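# A Short Convergence Proof for a Safeguarded Branch-and-Sandwich Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of finite $\varepsilon$-convergence for a safeguarded form of the Branch-and-Sandwich algorithm of Kleniati and Adjiman for nonconvex optimistic bilevel programs. The theorem is false as originally stated: on two quadratic problems that satisfy all its assumptions, the original algorithm respectively never stops and returns a wrong answer. The safeguards are one extra comparison in the incumbent update and a validity requirement on the inner upper bounds. With them, the original assumptions suffice if the inner constraints are independent of the outer variables, or are inequalities satisfying the Mangasarian–Fromovitz constraint qualification. In general we need either a Slater-type condition, or a continuous inner value function together with convergent upper bounds on it. A third example shows that some such condition is needed. The proof consists of a covering invariant, one compactness argument and a count of iterations.

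## 1 Introduction

A planner who sets prices or allocates resources must anticipate the response of agents with objectives of their own. With one leader and one follower, and with the follower's ties resolved in the leader's favour, this leads to the optimistic bilevel programming problem [1]:

$$\min_{x,y}\ F(x,y)\quad\text{s.t.}\quad G(x,y)\le0,\quad x\in X,\quad y\in\arg\min_{z\in Y}\{f(x,z)\ \text{s.t.}\ g(x,z)\le 0\},\tag{1}$$

where $X\subset\mathbb R^n$ and $Y\subset\mathbb R^m$ are boxes and no convexity is assumed.

Deterministic methods for nonconvex inner problems were introduced by Mitsos et al. [2] and Tsoukalas et al. [3]. The Branch-and-Sandwich (B&S) algorithm of Kleniati and Adjiman [4, 5] branches on both $x$ and $y$ in a single tree. Further bounding schemes were developed in [6]. The main result of [4], Theorem 5.1, states that B&S stops after finitely many iterations with an $\varepsilon$-optimal solution. Its proof, the only one known to us, first establishes convergence of an inner branch-and-bound scheme. It then shows that outer fathoming is certain in the limit, that bounding is consistent and that selection is bound improving. The general theory of Horst and Tuy [7] is invoked at both levels.

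That theorem does not hold for the algorithm exactly as specified in [4], so we prove a corrected version. It has the full original conclusion, but uses two safeguards and a regularity condition on the inner problem. The condition is automatic when $g$ is independent of $x$, and under the Mangasarian–Fromovitz constraint qualification (MFCQ) for inequalities. Our counterexamples and all cited statement numbers refer to [4]; we make no claim about later variants.

The proof rests on one observation. There is a level $N$ of the tree such that every iteration either bisects a node of level less than $N$ or reduces the number of open nodes. Hence there are fewer than $2^{N+1}$ iterations. We need no general branch-and-bound theory, no convergence of the inner lower bounds and no bound-improving property.

Several ingredients are borrowed. The algorithm and the validity arguments for the outer bounds come from [4], and our Lemma 4.2 extends [4, Lemma 4.2] from minimizers to sublevel sets. The Slater-type condition follows [2]. Testing the solution of a relaxation for feasibility is familiar from [2, 8]. Termination by a threshold box size is standard for single-level problems, e.g., [9], and our compactness argument adapts the classical one for value functions [10].

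Sect. 2 fixes the assumptions and describes the difficulties. Sects. 3 and 4 present the bounding and branching schemes. The algorithm and the theorem are in Sect. 5, the counterexamples in Sect. 6 and the conclusions in Sect. 7. Two lemmas are proved in Appendices A and B.

## 2 Background Theory

### 2.1 Definitions and assumptions

Let $Y(x)=\{y\in Y: g(x,y)\le0\}$ and $D=\{x\in X:Y(x)\neq\emptyset\}$. For $x\in D$, let $w(x)$ be the minimum of $f(x,\cdot)$ over $Y(x)$ and $O(x)$ the set of minimizers. Put

$$\Omega=\{(x,y)\in X\times Y: G(x,y)\le0,\ g(x,y)\le0\},$$

and let $X_\Omega\subseteq D$ be its projection on $X$. The infimum in (1) is $F^*$. We use $\inf\emptyset=+\infty$ and $\sup\emptyset=-\infty$. Tolerances $\varepsilon_F,\varepsilon_f>0$ are fixed.

**Definition 2.1** ([2]). *A point $(x,y)\in\Omega$ is $\varepsilon$-feasible if $f(x,y)\le w(x)+\varepsilon_f$. It is $\varepsilon$-optimal if, in addition, $F(x,y)\le F^*+\varepsilon_F$.*

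The assumptions of [4] are in force throughout.

**Assumption 2.1.** The boxes $X,Y$ are compact, and $F,G,f,g$ are twice continuously differentiable on $X\times Y$.

**Assumption 2.2.** The inner problem satisfies a constraint qualification for every $x$, so that every $y\in O(x)$ is a KKT point of it.

In particular, $X_\Omega$ is compact. We write $\Omega_{\rm KKT}$ for the set of pairs $(x,y)$ such that $y$ is a KKT point of the inner problem at $x$.

### 2.2 Challenges

Three difficulties prevent a proof of the original statement.

First, the outer upper bounding problem is solved on a box selected by the inner objective alone. This box need not contain the response that the leader prefers (Example 6.1), whereas the proof of [4, Theorem B.4] treats the two outer bounding problems as having the same domain. Convergence of upper bounds is a known issue even for single-level problems [11].

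Second, the inner upper bound of a node may be invalid when the node has no inner feasible point for some of its values of $x$ (Example 6.2).

Third, Assumption 2.2 allows $w$ to jump, and then a constant upper bound on $w$ over a box need not become tight (Example 6.3). We therefore use one of the following two conditions. A component of $g$ is called *coupling* if it depends on $x$.

* **(S)** For every $a\in X_\Omega$ and $\eta>0$, there is $z\in Y(a)$ such that $f(a,z)<w(a)+\eta$ and $g_i(a,z)<0$ for every coupling component $g_i$.
* **(C)** The restriction of $w$ to $D$ is continuous.

**Remark 2.1.** If there are no coupling components, (S) holds with any $z\in O(a)$. It also holds if the inner inequalities, including the bounds on $y$, satisfy MFCQ at some $y\in O(a)$ for each $a\in X_\Omega$. Indeed, MFCQ provides a direction $d$ in which all active constraints have negative derivative, and we may take $z=y+td$ with $t>0$ small. Thus (S) adds nothing when the qualification in Assumption 2.2 is MFCQ, the instance discussed in [4, Remark 2.4].

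## 3 Bounding Scheme

A *node* is a box $k=X^{(k)}\times Y^{(k)}$ in the branch-and-bound tree. Its *level* $l^{(k)}$ is its depth, the root $X\times Y$ having level $0$. We fix a nonincreasing sequence $e_l\to0$, which will bound the relaxation errors at level $l$.

### 3.1 Inner problem bounding scheme

**Inner lower bound.** The number $\underline f^{(k)}$ is obtained from a convex relaxation of $\min\{f(x,y):(x,y)\in k,\ g(x,y)\le0\}$. We use only that it is a lower bound for this problem.

**Inner upper bound.** In [4], the number $\bar f^{(k)}$ is

$$\sup\bigl\{f(x,y): x\in X^{(k)},\ y\text{ is a KKT point of }\min_{z\in Y^{(k)}}\{f(x,z)\text{ s.t. }g(x,z)\le0\}\bigr\}.\tag{RIUB}$$

The first safeguard is to use this value only where it is valid. Call a node *safe* if it contains a point with $g\le0$ and all coupling components are nonpositive throughout the node.

**Definition 3.1.** *The inner upper bounds $\bar f^{(k)}\in[-\infty,+\infty]$ are valid if*

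$$w(x)\le\bar f^{(k)}\quad\text{for all }x\in X^{(k)}\cap D.\tag{2}$$

*They are admissible if they are valid and one of the following holds:*

* *(a) condition (S) is satisfied, and $\bar f^{(k)}\le\max_k f$ at every safe node;*
* *(b) condition (C) is satisfied, and $\bar f^{(k)}\le\sup_{X^{(k)}\cap D}w+e_{l^{(k)}}$ at every node.*

**Remark 3.1.** Under (S), the following rule gives admissible bounds and requires only single-level problems. Use (RIUB) at the root and at nodes on which $g\le0$ throughout. Use $\max_kf$ at the other safe nodes, and $+\infty$ elsewhere.

The inequality in (a) is clear, so we check (2). At the root it follows from Assumption 2.2. If $g\le0$ throughout $k$, a minimizer of $f(x,\cdot)$ over $Y^{(k)}$ lies in $Y(x)$ and is a KKT point with zero multipliers for $g$. If $k$ is safe and $g(x',z)\le0$ for some $(x',z)\in k$, then $z\in Y(x)$ for all $x\in X^{(k)}$. In both cases (2) follows.

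One may also keep (RIUB) at any other node where it is known to be valid. If the inner problem has only bound constraints, the rule coincides with that of [4].

**Remark 3.2.** Alternative (b) allows coupling equalities, which violate (S) and also need special treatment in other methods [12]. It requires approximating a max–min value, and we offer no inexpensive way to do so.

### 3.2 Overall problem bounding scheme

**Lower bounding problem.** Each node belongs to a list $\mathcal L^p$, which carries a best inner upper bound $f^{{\rm UB},p}$ (Sect. 4). The lower bounding problem at node $k$ is

$$\min\{F(x,y):(x,y)\in k\cap\Omega\cap\Omega_{\rm KKT},\ f(x,y)\le f^{{\rm UB},p}\}.\tag{LB}$$

It is solved globally. If it is infeasible, $\underline F^{(k)}=+\infty$. Otherwise we obtain a lower bound $\underline F^{(k)}$ on its value and a feasible point $(\bar x,\bar y)$ with

$$F(\bar x,\bar y)\le\underline F^{(k)}+\varepsilon_F.\tag{3}$$

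Exact solution is a special case.

**Upper bounding problem.** For every $j\in\mathcal L^p$ with $\bar x\in X^{(j)}$, compute

$$\underline w^{(j)}(\bar x)=\min_{y\in Y^{(j)}}\{\check f^{(j)}(\bar x,y)\ \text{s.t.}\ \check g^{(j)}(\bar x,y)\le0\}.\tag{RISP}$$

Here $\check f^{(j)}$ and $\check g^{(j)}$ are continuous underestimators on $Y^{(j)}$, with error at most $e_{l^{(j)}}$ in each component. The $\alpha$BB underestimators [13] used in [4] qualify: with bounded parameters $\alpha$, their error is at most a constant times the squared diameter of the box. The functions $f,g$ themselves also qualify.

Let $\underline w(\bar x)$ be the least of these values, attained at node $k'$. A local solver is applied to

$$\min_{y\in Y^{(k')}}\{F(\bar x,y):(\bar x,y)\in\Omega,\ f(\bar x,y)\le\underline w(\bar x)+\varepsilon_f\}.\tag{UB}$$

If it returns a feasible $y$, then $(\bar x,y)$ is a *candidate*. The second safeguard is that $(\bar x,\bar y)$ is also a candidate whenever

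$$f(\bar x,\bar y)\le\underline w(\bar x)+\varepsilon_f.\tag{T}$$

The *incumbent* is the candidate with the least value of $F$ found so far. This value is $F^{\rm UB}$, initially $+\infty$.

## 4 Branching Scheme

### 4.1 Subdivision process and list management

A node is bisected at the midpoint of a longest edge, with ties broken by the lowest coordinate index. The nodes still in use are either *open*, forming the list $\mathcal L$, or *outer fathomed*, forming the list $\mathcal L^{\rm I}$. Children replace their parent and inherit its status and bounds.

The algorithm also keeps a family of boxes in $X$, which we call *bases*. Initially the only base is $X$. When a node $k$ is bisected in an $x$-coordinate and $X^{(k)}$ is a base, that base is replaced by its two halves. The *sublist* with base $B$ is

$$\{k\in\mathcal L\cup\mathcal L^{\rm I}:B\subseteq X^{(k)}\}.$$

Two sublists are adjacent if they share a node. The connected components of this relation are the *independent lists* $\mathcal L^p$, and $k\in\mathcal L^p$ means that $k$ lies in a sublist of $\mathcal L^p$. Bisection and deletion may split independent lists but never merge them.

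### 4.2 Best inner upper bound and fathoming rules

Initially $f^{{\rm UB},1}=+\infty$. When a list splits, its parts inherit its bound. The update is

$$f^{{\rm UB},p}\leftarrow\min\Bigl\{f^{{\rm UB},p},\ \max_{\text{sublists }\mathcal S\text{ of }\mathcal L^p}\ \min_{j\in\mathcal S}\bar f^{(j)}\Bigr\}.\tag{4}$$

There are three fathoming rules.

* *Inner fathoming.* Delete $k\in\mathcal L^p$ if $\underline f^{(k)}=+\infty$ or $\underline f^{(k)}>f^{{\rm UB},p}$.
* *Outer fathoming.* Move $k$ from $\mathcal L$ to $\mathcal L^{\rm I}$ if $\underline F^{(k)}\ge F^{\rm UB}-\varepsilon_F$.
* *List deletion.* Delete every sublist without an open node, together with its base. Then delete every node that lies in no sublist.

**Remark 4.1.** This is the scheme of [4, Sect. 4] with three conventions made explicit. A sublist stays attached to its base when nodes are deleted. Lists are split as far as possible. The bound $f^{{\rm UB},p}$ never increases, which is asserted in [4, Lemma 4.1] and is enforced here by (4).

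**Lemma 4.1.** *The following statements hold at all times.*

1. *All nodes of level $l$ have the same diameter $d_l$, and $d_l$ decreases to $0$.*
2. *If $k$ is open, $X^{(k)}$ is the union of the bases of the sublists containing $k$.*
3. *Each independent list has a node $j$ such that $X^{(k)}\subseteq X^{(j)}$ for all its nodes $k$.*

*Proof.* See Appendix A. $\square$

**Lemma 4.2** (Covering). *Suppose the inner upper bounds are valid. At any time, let $B$ be the base of a sublist of $\mathcal L^p$ and let $x\in B\cap D$. Then:*

1. *$w(x)\le f^{{\rm UB},p}$;*
2. *if $z\in Y(x)$ and $f(x,z)\le f^{{\rm UB},p}$, then $(x,z)$ lies in a node of that sublist.*

*Proof.* Both statements hold initially, and splitting a list affects neither. Every node $j$ of the sublist has $x\in X^{(j)}$, so $\bar f^{(j)}\ge w(x)$, whether this bound was computed or inherited. Hence (4) preserves statement 1, which also passes from a base to its halves.

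For statement 2, lowering $f^{{\rm UB},p}$ only reduces the set of points to be covered. After a node $k$ is bisected, its children in the sublist of any base $B\subseteq X^{(k)}$ cover $B\times Y^{(k)}$. A node containing $(x,z)$ has inner lower bound at most $f(x,z)\le f^{{\rm UB},p}$, so it is not inner fathomed. The other two rules remove no node from a surviving sublist. $\square$

## 5 Branch-and-Sandwich Algorithm

**Algorithm 1** (Safeguarded B&S). The fathoming rules are applied after each of Steps 3–7.

* **Step 1: Initialization.** Make the root open, with lower bounds $-\infty$ and inner upper bound $+\infty$. Treat it as a new node and go to Step 4.
* **Step 2: Selection.** If $\mathcal L=\emptyset$, stop. Otherwise begin an iteration by selecting an independent list. In it, select an open node $k$ of lowest level among its open nodes. If the list has outer-fathomed nodes, also select one of lowest level among them, $k^{\rm I}$.
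* **Step 3: Branching.** Bisect the selected nodes. Their children are the new nodes.
* **Step 4: Inner lower bound.** Compute $\underline f^{(i)}$ at each surviving new node $i$.
* **Step 5: Inner upper bound.** Compute $\bar f^{(i)}$ at each surviving new node. Then apply (4) to every list containing a new node.
* **Step 6: Outer lower bound.** Solve (LB) at each new node that is still open.
* **Step 7: Outer upper bound.** At each new node that is still open, compute $\underline w(\bar x)$, attempt (UB), apply (T) and update the incumbent. Go to Step 2.

In [4], the selected list is one containing an open node with least $\underline F$, ties in level are broken by $\underline f$, and $f^{{\rm UB},p}$ is also updated at intermediate moments. The proof allows all of these choices and relies on none.

### 5.1 Proof of convergence

The only limit argument is in the following lemma, which is proved in Appendix B.

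**Lemma 5.1** (Sandwich). *Suppose the inner upper bounds are admissible. There is an integer $N$, depending only on the problem, $\varepsilon_f$ and $(e_l)$, with this property: if all nodes of the list selected in Step 2 have level at least $N$, then neither child of $k$ is open at the end of the iteration.*

Let $F^{\rm LB}$ be the least bound $\underline F^{(k)}$ that any node had when it was moved from $\mathcal L$ to $\mathcal L^{\rm I}$. In [4] the minimum is taken over $\mathcal L$, which is empty at termination, so the gap estimate below is the stronger one.

**Theorem 5.1.** *Let Assumptions 2.1 and 2.2 hold, and let the inner upper bounds be admissible, which includes condition (S) or (C). Then Algorithm 1 stops after fewer than $2^{N+1}$ iterations, and at termination*

$$F^{\rm LB}\le F^*\qquad\text{and}\qquad F^{\rm UB}\le F^{\rm LB}+\varepsilon_F.$$

*If $F^{\rm UB}<\infty$, the incumbent is $\varepsilon$-optimal. Otherwise problem (1) is infeasible.*

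*Proof.* **Termination.** Call an iteration *coarse* if the selected list contains a node of level less than $N$, and *fine* otherwise. In a coarse iteration, $k$ or $k^{\rm I}$ has level less than $N$. A binary tree has at most $2^N-1$ such nodes and each is bisected at most once, so there are at most $2^N-1$ coarse iterations.

A coarse iteration increases $|\mathcal L|$ by at most one. By Lemma 5.1, a fine iteration decreases it by at least one. Since $|\mathcal L|\le1$ initially, there are at most $2^N$ fine iterations.

**Feasibility of the incumbent.** In Step 7, the point $\bar x\in D$ comes from an open node, so it lies in a base of that node's list by Lemma 4.1(2). Take $z\in O(\bar x)$. By Lemma 4.2, $(\bar x,z)$ lies in a node $j$ of the list, and therefore

$$\underline w(\bar x)\le\underline w^{(j)}(\bar x)\le f(\bar x,z)=w(\bar x).$$

Thus every candidate is $\varepsilon$-feasible.

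**Optimality.** The outer fathoming rule gives $F^{\rm UB}\le F^{\rm LB}+\varepsilon_F$, because $F^{\rm UB}$ never increases.

Let $(x,y)$ be feasible in (1), and follow a chain of nodes containing it down from the root. While the current node is open, Lemmas 4.1(2) and 4.2(1) give $f(x,y)=w(x)\le f^{{\rm UB},p}$. The node is therefore not inner fathomed, and list deletion does not remove open nodes. By Assumption 2.2, $(x,y)$ is feasible in every problem (LB) solved along the chain, so all the resulting bounds are at most $F(x,y)$.

Since $\mathcal L$ is eventually empty, some node of the chain is moved to $\mathcal L^{\rm I}$. Hence $F^{\rm LB}\le F(x,y)$, and so $F^{\rm LB}\le F^*$. It follows that $F^{\rm UB}\le F^*+\varepsilon_F$, which gives the last two assertions. $\square$

## 6 Examples

All three examples satisfy Assumptions 2.1 and 2.2. We take $\varepsilon_F,\varepsilon_f<1/4$ and solve (LB) exactly. In the first two, $f(x,\cdot)$ is a concave quadratic, whose $\alpha$BB underestimator is its chord. The conclusions are the same if the inner subproblems are solved exactly.

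**Example 6.1** (The original algorithm need not stop). Let there be no $g$, and let

$$X=[0,1],\quad Y=[-1,1],\quad F=-x,\quad G=\tfrac34-y,\quad f=2x+xy-y^2.$$

The bounds (RIUB) are valid by Remark 3.1. We run the algorithm with these bounds and without (T).

Here $w(x)=x-1$, $O(0)=\{-1,1\}$, and $O(x)=\{-1\}$ for $x>0$. Thus $(0,1)$ is the only feasible point of (1). The inner KKT points are $y\in\{-1,x/2,1\}$, so the feasible points of (LB) are the points $(x,1)$ of the node with $3x-1\le f^{{\rm UB},p}$. If $X^{(k)}$ has right endpoint $\beta$, then $f^{{\rm UB},p}\ge\beta-1$ by Lemmas 4.1(2) and 4.2(1). Hence every solution of (LB) has $\bar x\ge\beta/3>0$.

At the root, $\bar x\ge1/3$, and (UB) is infeasible because for $3/4\le y\le1$,

$$f(\bar x,y)-w(\bar x)=1-y^2+\bar x(1+y)\ge\tfrac7{12}.$$

The first bisection is at $y=0$. From then on, each $\underline w^{(j)}(\bar x)$ is the exact minimum over $Y^{(j)}$, so $Y^{(k')}$ contains the unique inner minimizer $-1$. Hence $Y^{(k')}\subseteq[-1,0]$, and (UB) is again infeasible.

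No incumbent is ever found. The optimality part of the proof of Theorem 5.1 does not use (T), and it shows that termination would force $F^{\rm UB}\le F^*+\varepsilon_F<\infty$. So the algorithm never stops.

**Example 6.2** (The original algorithm can return a wrong answer). Let there be no $G$, and let

$$X=[-1,1],\quad Y=[-2,2],\quad F=x(y-1),\quad f=-(y-2)^2,\quad g=x-y.$$

MFCQ holds at every inner feasible point. We have $O(x)=\{x\}$ and $F^*=-1/4$, attained at $x=1/2$. The inner KKT points are $y=x$ and $y=2$. We use (RIUB) at all nodes, with or without (T).

At the root, (RIUB) gives $0$ and (LB) gives $-1$ at $(-1,2)$. Any candidate with $x=-1$ has $y<0$, and so $F>1$. The root is therefore bisected at $y=0$.

On the lower child, (RIUB) gives $-4$, attained at $(0,0)$. Thus $f^{{\rm UB},1}=-4$, although $w(x)>-4$ for all $x>0$. The only KKT pairs with $f\le-4$ are $(x,x)$ with $x\le0$, so (LB) gives $0$ at $(0,0)$ on both children. Next, $\underline w(0)=-4$, and (UB) yields $F^{\rm UB}=0$. Both children are outer fathomed, and the algorithm stops with $F^{\rm UB}=0>F^*+\varepsilon_F$.

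**Example 6.3** (Valid bounds and (T) alone do not suffice). Let

$$X=[0,2],\quad Y=[-1,2],\quad F=-y,\quad G=x-1,\quad f=y,\quad g=x-y^2.$$

All inner constraints are concave in $y$, so the linear/concave constraint qualification admitted in [4] holds. We have $w(x)=-1$ for $x\le1$ and $w(x)=\sqrt x$ for $x>1$. Both (S) and (C) fail at $x=1$.

Every $\varepsilon$-feasible point has $F\ge1-\varepsilon_f$, so $F^{\rm UB}-\varepsilon_F>0$ at all times. Consider the nodes that contain $[1,1+h]\times\{1\}$ for some $h>0$. The root is such a node, and bisecting such a node produces another.

While such a node is open, validity forces $f^{{\rm UB},p}>1=f(1,1)$. Since $(1,1)\in\Omega\cap\Omega_{\rm KKT}$, the node is not inner fathomed and has $\underline F\le-1$. It is therefore not outer fathomed either. So $\mathcal L$ is never empty, whichever valid bounds are used.

## 7 Conclusions

Finite $\varepsilon$-convergence of B&S follows from a covering invariant, one compactness argument and a count, provided that the lower bounding point is tested as a candidate and the inner upper bounds are admissible. The examples show that the test, the validity of the bounds and the regularity requirement cannot simply be omitted. When the inner problem has only bound constraints, the original bounding problems and assumptions suffice once (T) is added. We have not given an inexpensive admissible bound for coupling equality constraints.

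## A Subdivision Process: Proof of Lemma 4.1

The direction of a cut depends only on the edge lengths. By induction, all nodes of one level are translates of each other and are cut in the same direction. Consequently, all boxes $X^{(k)}$ and all bases belong to one binary tree of boxes with root $X$. Any two of these boxes are nested or have disjoint interiors, and a box properly contained in another lies in one of its halves.

1. Let $M$ be the longest edge length at some level. As long as some edge exceeds $M/2$, such an edge is cut, and its length becomes at most $M/2$. So $n+m$ further cuts reduce the longest edge to at most $M/2$.

2. The statement holds at the root. It survives the halving of a base, and no base inside $X^{(k)}$ is deleted while $k$ is open. It passes to the children of $k$ trivially under a cut in $y$. Under a cut in $x$, either $X^{(k)}$ is a base and is halved too, or each base inside it lies in one half.

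3. Choose $j$ in the list with $X^{(j)}$ of largest volume. Suppose a sublist contains a node $k$ with $X^{(k)}\subseteq X^{(j)}$. Then its base lies in $X^{(j)}$. For every member $i$, the boxes $X^{(i)}$ and $X^{(j)}$ both contain this base, so they are nested, and $X^{(i)}\subseteq X^{(j)}$ by the choice of $j$. Connectedness extends this to the whole list. $\square$

## B Convergence Results: Proof of Lemma 5.1

Suppose that no such $N$ exists. Then for every $q=1,2,\dots$ there is an iteration, in some run, whose selected list has only nodes of level at least $q$, and after which a child $i_q$ of the selected open node is still open.

Let $(x_q,y_q)$ be the point obtained from (LB) at $i_q$, let $u_q$ be the value of $f^{{\rm UB},p}$ used there, and let $v_q=\underline w(x_q)$ be the value computed in Step 7. Test (T) failed, since otherwise (3) would give $F^{\rm UB}\le\underline F^{(i_q)}+\varepsilon_F$ and $i_q$ would have been outer fathomed. Hence

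$$v_q+\varepsilon_f<f(x_q,y_q)\le u_q.\tag{5}$$

Pass to a subsequence along which $x_q\to a\in X_\Omega$. By Lemma 4.1, every node $j$ of the $q$th selected list, and every child of such a node, satisfies

$$\operatorname{diam}j\le d_q\qquad\text{and}\qquad\|x-x_q\|\le d_q\ \text{ for all }x\in X^{(j)}.\tag{6}$$

**Estimate from below.** The value $v_q$ is attained in (RISP) at some $z_q\in Y$. Therefore $f(x_q,z_q)\le v_q+e_q$, and $g(x_q,z_q)\le e_q$ componentwise. Along a further subsequence $z_q\to z^*$, and then $z^*\in Y(a)$. Thus

$$\liminf_q v_q\ge f(a,z^*)\ge w(a).\tag{7}$$

**Estimate from above.** Put $c=w(a)+\varepsilon_f/2$. We show that $u_q\le c$ for all large $q$, which contradicts (5) and (7).

Consider the list containing $i_q$ just before (4) is applied in Step 5. If its bound is already at most $c$, there is nothing to prove. So assume that its bound exceeds $c$. By (4), it suffices to find in each of its sublists a node $j$ with $\bar f^{(j)}\le c$.

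In case (b) of Definition 3.1, every node of the list has this property for large $q$, by (6) and the continuity of $w$ on $D$.

In case (a), condition (S) gives $z\in Y(a)$ and a neighbourhood $U$ of $(a,z)$ in $X\times Y$ on which $f<c$ and all coupling components are negative. By (6), for large $q$ the set $U$ contains $B\times\{z\}$ for every base $B$ of the list. It also contains every node $j$ of the list with $z\in Y^{(j)}$.

Take any sublist and any $x$ in its base. Then $z\in Y(x)$ and $f(x,z)<c$. Since the bound of the list exceeds $c$, Lemma 4.2(2) places $(x,z)$ in a node $j$ of this sublist. This node lies in $U$, so it is safe, and $\bar f^{(j)}\le\max_jf\le c$. $\square$
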